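# Exact Consistency Conditions for Coherent Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent generalized variational inference (CGVI) maximizes an empirical payoff over a divergence ball around a prior. Javeed, Kouri and Surowiec reduce this problem to a two-dimensional convex program and prove consistency when the payoffs converge in norm. That hypothesis fails in simple models for the Kullback–Leibler, Rényi and total variation divergences. For independent data and $\phi$-divergences, we replace it by necessary and sufficient conditions.

First, either the optimal values are almost surely unbounded, or they converge to the value of the population two-dimensional program with one additional linear constraint. CGVI is consistent exactly when this constraint does not change the value. We also determine when the variational densities converge in total variation to the correct limit.

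Second, we study the estimator computed from $N$ observations and $S_N$ prior samples. It is consistent for every payoff with integrable Orlicz norm if and only if $D(S_N)=o(N)$, where $D$ is an explicit doubling index of the disutility function. We find the order of the worst asymptotic error when this condition fails. For the three divergences above, the condition is $\log S_N=o(N)$.

## 1. Introduction

An M-estimator selects a parameter $\theta\in\Theta$ by maximizing the empirical payoff
$$
M_N(\theta)\triangleq\frac1N\sum_{n=1}^N m(\theta,y_n),
$$
where $y_1,y_2,\ldots$ are independent copies of an observation $Y$. Javeed, Kouri and Surowiec (2023), cited below as JKS, propose to estimate a distribution of parameters instead. Their coherent generalized variational inference (CGVI) problem is
$$
\sup\{\mathbb E[pM_N]\mid p\ge0,\ \mathbb E[p]=1,\ \Phi(p)\le\varepsilon\},\tag{1}
$$
where $\mathbb E$ is expectation under a prior $\Pi$ and $\Phi$ is a divergence. They reduce (1) to the convex program
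$$
\min_{\mu\in\mathbb R,\ \lambda\ge0}\{\mu+\lambda\varepsilon+(\lambda\Phi)^*(M_N-\mu)\},\tag{2}
$$
whose solution determines the optimal density and the learning rate $1/\lambda$ (JKS, Theorem 12). They then show that weak accumulation points of the optimal densities solve the population problem, provided that $M_N$ converges in norm to its mean $M_\star$ (Theorem 15). For $\phi$-divergences, they also replace the prior by $S$ samples and let $S\to\infty$ with $N$ fixed (Theorems 19 and 20).

For a $\phi$-divergence, the relevant norm is the Orlicz norm of the disutility $v=\phi^*$. JKS obtain norm convergence from separability of the Orlicz space or from compactness of $\Theta$ (Remark 10), and they obtain existence of densities from $(\Delta_2)$ conditions (Corollary 17). For three of their four examples, $v$ fails $(\Delta_2)$, so the Orlicz space over a nonatomic prior is not separable. We will see that norm convergence can then fail in an analytic model with one parameter.

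In this paper, we determine the limit without assuming norm convergence. We treat $\phi$-divergences, independent data and a fixed radius. Theorem 15 of JKS also allows other divergences and payoff sequences, which we do not consider. Our first result, Theorem 6, shows that the two-dimensional reduction survives in the limit, but gains a constraint. Unless the optimal values are unbounded, they converge to
$$
\min_{(\mu,\lambda)\in\Lambda_\infty}\{\mu+\lambda\varepsilon+(\lambda\Phi)^*(M_\star-\mu)\},
$$
where $\Lambda_\infty$ is defined by one linear inequality that depends on the noise. This gives an exact consistency criterion for each model. Theorem 7 gives the corresponding existence and total variation convergence results for the densities. For superlinear, strictly convex $\phi$, it also identifies the incorrect density to which they converge when the criterion fails.

Our second result concerns the estimator that is actually computed, from $N$ observations and $S_N$ prior samples. We define an index $D(S)\le\log S$ that is bounded exactly when $v$ satisfies $(\Delta_2)$. Theorems 8 and 9 show that the worst asymptotic error over payoffs of norm at most one has order
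$$
\min\{1,\sqrt\kappa\},\qquad \kappa=\limsup_{N\to\infty}D(S_N)/N .
$$
Thus $D(S_N)=o(N)$ is the exact replacement for $(\Delta_2)$. In particular, a limited number of prior samples gives a consistent estimator in models where exact integration does not.

The closest earlier results concern one fixed payoff. The duality behind (2) goes back to Ben-Tal and Teboulle (1987); see also Shapiro (2017). Csiszár and Breuer (2015) characterize the existence of an optimal density, find a critical radius for existence, and locate almost optimal densities through a Pythagorean identity. We use their identity in the form (5). The threshold found here is caused by the noise, and it can occur when $M_\star$ has an optimal density at every radius. The penalized problem is solved by Daunas et al. (2026) and by Westerhout and Nguyen (2026). Sample consistency for a fixed payoff is studied by Shapiro (2013), Krätschmer et al. (2014) and Gao and Xanthos (2024), and Li (2026) gives sample complexities for bounded payoffs. Knoblauch (2019) treats a different limit, in which the posterior collapses to a point.

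Several of our tools are classical. Integrable envelopes and the grouping of observations come from the consistency theory of maximum likelihood (Wald, 1949; Perlman, 1972). The reverse martingale argument for symmetric averages appears in Berk (1966). Failure of uniform laws of large numbers through shattering is the subject of Vapnik and Chervonenkis (1971) and Talagrand (1987). Our lower bound adapts the standard embedding of $\ell^\infty$ into an Orlicz space without $(\Delta_2)$ (Lindenstrauss and Tzafriri, 1977). When $\phi$ grows linearly, the sufficiency of $\log S_N=o(N)$ is the usual union bound for a finite class. The work in Theorem 8 lies in the superlinear case, where the payoff may be unbounded in $\theta$.

Section 2 collects notation and preliminary results. Section 3 treats the large data limit and the four divergences considered by JKS. Section 4 treats the joint limit in the data and the prior samples. Two auxiliary proofs are in the appendices.

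## 2. Background

In this section, we state our assumptions, recall the two-dimensional program, and prove two convergence lemmas.

### 2.1 Notation and Problem Assumptions

Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, infinite on $(-\infty,0)$, finite on $(0,\infty)$, and zero only at $1$. Set
$$
\Phi(p)\triangleq\mathbb E[\phi(p)],\qquad b\triangleq\lim_{t\to\infty}\phi(t)/t\in(0,\infty].
$$
We fix $0<\varepsilon<\phi(0)+b$. For larger radii, every density is feasible. The feasible set of (1) is $\mathfrak D_\varepsilon$. For integrable $X$, let
$$
\mathcal R(X)\triangleq\sup\{\mathbb E[pX]\mid p\in\mathfrak D_\varepsilon,\ \mathbb E[pX^-]<\infty\}.
$$
A maximizer is called a *variational density*.

For $\lambda\ge0$, define
$$
v_\lambda(x)\triangleq\sup_{t>0}\{tx-\lambda\phi(t)\},\qquad v\triangleq v_1=\phi^*.
$$
The map $(\lambda,x)\mapsto v_\lambda(x)$ is sublinear, lower semicontinuous, nondecreasing in $x$ and nonincreasing in $\lambda$. It satisfies $v_\lambda(x)\ge x$ and $v_\lambda(0)=0$. For $\lambda>0$, it equals $\lambda v(x/\lambda)$, which is finite for $x<b\lambda$ and infinite for $x>b\lambda$. The function $v_0$ is zero on $(-\infty,0]$ and infinite elsewhere.

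As in JKS, payoffs are measured in the Luxemburg norm
$$
\|X\|\triangleq\inf\{a>0\mid\mathbb E[v(|X|/a)]\le1\}.
$$
When it is finite, monotone convergence and the Fenchel–Young inequality give
$$
\mathbb E[v_{\|X\|}(|X|)]\le\|X\|,\qquad \mathbb E[p|X|]\le(1+\varepsilon)\|X\|\quad\forall\,p\in\mathfrak D_\varepsilon.\tag{3}
$$

The prior samples $\theta_1,\theta_2,\ldots$ are independent draws from $\Pi$, independent of the data. The symbols $\mathbf P$, $\mathbf E$ and "a.s." refer to the data and the prior samples. A *model* consists of a probability space $(\Theta,\mathcal B,\Pi)$, a law for $Y$ and a jointly measurable $m$ such that
$$
\mathbf E\,\mathbb E|m(\cdot,Y)|<\infty,\qquad \|M_\star\|<\infty,\quad\text{where }M_\star\triangleq\mathbf E[m(\cdot,Y)].
$$
No topology on $\Theta$ is needed.

A *schedule* is either a nondecreasing integer sequence $S_N\to\infty$ or the constant sequence $S_N\equiv\infty$. In the first case, $\Pi_N$ is the empirical measure of $\theta_1,\ldots,\theta_{S_N}$. In the second, $\Pi_N=\Pi$. We write $\mathbb E_N$ and $\|\cdot\|_N$ for the expectation and norm under $\Pi_N$. The value of (1) with prior $\Pi_N$ is $\mathcal R_N$, and $\mathcal R_\star\triangleq\mathcal R(M_\star)$.

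We call CGVI *consistent* if $\mathcal R_N\to\mathcal R_\star$ a.s. Densities $p_N$ that are feasible for the prior $\Pi_N$ are *asymptotically optimal* if $\mathcal R_N-\mathbb E_N[p_NM_N]\to0$. A sequence $Z_N$ is *uniformly integrable* if $\lim_{L\to\infty}\limsup_N\mathbb E_N(|Z_N|-L)^+=0$.

### 2.2 The Two-Dimensional Program

On $\mathbb R\times[0,\infty)$, define
$$
f_X(\mu,\lambda)\triangleq\mathbb E[F(\mu,\lambda,X)],\qquad F(\mu,\lambda,x)\triangleq\mu+\lambda\varepsilon+v_\lambda(x-\mu)\ge x.
$$
Minimizers of $f_X$ are called *multipliers*. The following duality is standard. Appendix A proves it under our assumptions.

**Proposition 1.** *For integrable $X$, we have $\mathcal R(X)=\inf f_X$, and simple densities suffice in the definition of $\mathcal R(X)$. If $\mathcal R(X)<\infty$, the multipliers form a nonempty compact set and satisfy*
$$
|\mu|+\lambda+\|X^+\|\le C\big(|\mathcal R(X)|+\mathbb E|X|\big),\tag{4}
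$$
*where $C$ depends only on $\phi$ and $\varepsilon$.*

We write $f_\star=f_{M_\star}$ and denote its set of minimizers by $X^\star$. Similarly, $f_N(\mu,\lambda)=\mathbb E_N[F(\mu,\lambda,M_N)]$, and $(\mu_N,\lambda_N)$ denotes any minimizer of $f_N$.

For $\lambda,t\ge0$, with $0\cdot\infty=0$, the function
$$
\Gamma(\mu,\lambda,t,x)\triangleq\lambda\phi(t)+v_\lambda(x-\mu)-t(x-\mu)
$$
is nonnegative and lower semicontinuous. If $p$ is a density with $\Phi(p)<\infty$ and $pX$ is integrable, then
$$
f_X(\mu,\lambda)-\mathbb E[pX]=\mathbb E[\Gamma(\mu,\lambda,p,X)]+\lambda(\varepsilon-\Phi(p)).\tag{5}
$$

### 2.3 Empirical Averages and Stability

Let $G\ge0$ be a measurable function of $\theta$ and of $n\ge0$ observations, symmetric in the observations. Write $G_N(\theta)$ for its average over the $n$-element subsets of the first $N$ observations. The norm $\|G\|$ is taken in $\theta$.

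**Lemma 2.** *For every schedule, the following hold a.s.*

1. *If $\mathbf E\,\mathbb E[G]<\infty$, then $\mathbb E_N[G_N]\to\mathbf E\,\mathbb E[G]$ and $G_N$ is uniformly integrable.*
2. *If $\mathbf E\|G\|<\lambda<\infty$, then $v_\lambda(G_N)$ is uniformly integrable and $\|G_N\|_N\le\lambda$ for large $N$.*
3. *$\mathbb E_N|M_N-M_\star|\to0$.*

**Proof.** For a finite schedule, let $\mathcal G_N$ consist of the events invariant under separate permutations of the first $N$ observations and the first $S_N$ prior samples. These $\sigma$-algebras decrease, and
$$
\mathbb E_N[G_N]=\mathbf E[G(\theta_1,y_1,\ldots,y_n)\mid\mathcal G_N].
$$
Reverse martingale convergence and the Hewitt–Savage law give the limit in part 1. For $S_N\equiv\infty$, apply the same argument to $\mathbb E[G]$. Uniform integrability follows by applying this limit to $(G-L)^+$, whose average dominates $(G_N-L)^+$.

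For part 2, put $w=\|G\|$ and $H=v_w(G)$. By (3), $\mathbf E\,\mathbb E[H]\le\mathbf E[w]<\lambda$. Part 1 shows that eventually $w_N\le\lambda$ and $\mathbb E_N[H_N]\le\lambda$. Sublinearity then gives
$$
0\le v_\lambda(G_N)\le v_{w_N}(G_N)\le H_N,
$$
which proves both claims.

For part 3, take $G=|M_n-M_\star|$. Then $|M_N-M_\star|\le G_N$, so the upper limit is at most $\mathbf E\,\mathbb E|M_n-M_\star|$. This tends to zero with $n$, by the $L^1$ law of large numbers and dominated convergence. ∎

**Lemma 3.** *For every schedule, the following hold a.s. We have $\liminf\mathcal R_N\ge\mathcal R_\star$, and the multipliers are bounded along any subsequence on which $\mathcal R_N$ is bounded. Suppose they converge to $(\mu,\lambda)$ along such a subsequence, and let $p_N$ be asymptotically optimal. Along this subsequence:*

1. *$f_\star(\mu,\lambda)\le\liminf\mathcal R_N$.*
2. *Every limit in law $(P,X)$ of $(p_N,M_\star)$ under $\Pi_N$ satisfies $\Gamma(\mu,\lambda,P,X)=0$.*
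3. *Suppose $\mathcal R_\star<\operatorname{ess\,sup}M_\star$ and $\bar p$ is a given variational density for $M_\star$. Then $\mathbb E_N|p_N-\bar p|\to0$ implies $(\mu,\lambda)\in X^\star$. The converse holds if $\phi$ is strictly convex.*

**Proof.** By Lemma 2 and the strong law, $M_N$ is uniformly integrable and its law under $\Pi_N$ converges to the law of $M_\star$ under $\Pi$. Boundedness of the multipliers follows from (4).

Part 1 is the portmanteau theorem for the nonnegative lower semicontinuous function $F(\mu,\lambda,x)-x$. Since $\mathcal R_N\ge\mathbb E_N[M_N]$ is bounded below and $f_\star\ge\mathcal R_\star$, it also gives $\liminf\mathcal R_N\ge\mathcal R_\star$. Part 2 follows in the same way, because (5) yields $\mathbb E_N[\Gamma(\mu_N,\lambda_N,p_N,M_N)]\to0$.

For part 3, note that $f_\star(\mu,0)\ge\operatorname{ess\,sup}M_\star$, so $\lambda>0$ on $X^\star$. Hence (5) gives $\Phi(\bar p)=\varepsilon$ and
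$$
X^\star=\{(\mu,\lambda)\mid\Gamma(\mu,\lambda,\bar p,M_\star)=0\ \ \Pi\text{-a.e.}\}.\tag{6}
$$
The laws of $(p_N,\bar p,M_\star)$ are tight because $\mathbb E_N[p_N]=1$. In any limit $(P,\bar P,X)$, the pair $(\bar P,X)$ has the law of $(\bar p,M_\star)$ under $\Pi$. If $\mathbb E_N|p_N-\bar p|\to0$, then $P=\bar P$, and part 2 with (6) gives $(\mu,\lambda)\in X^\star$.

Conversely, if $(\mu,\lambda)\in X^\star$, both $P$ and $\bar P$ minimize $t\mapsto\lambda\phi(t)-t(X-\mu)$. Strict convexity forces $P=\bar P$. Since $\bar p$ is uniformly integrable,
$$
\mathbb E_N|p_N-\bar p|=2\,\mathbb E_N(\bar p-p_N)^++1-\mathbb E_N[\bar p]\to0.\qquad∎
$$

Applying Lemma 3 to subsequences shows that consistency of the values carries over to the solutions.

**Corollary 4.** *If CGVI is consistent, then $\operatorname{dist}((\mu_N,\lambda_N),X^\star)\to0$ a.s. Suppose also that $\phi$ is strictly convex, $\mathcal R_\star<\operatorname{ess\,sup}M_\star$, and $M_\star$ has a variational density $\bar p$. Then a.s. $\mathbb E_N|p_N-\bar p|\to0$ for every asymptotically optimal sequence.*

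## 3. The Large Data Limit as a Constrained Program

In this section, we find the limit of (2) for every model, and then turn to the densities.

### 3.1 Asymptotics of Optimal Values and Learning Rates

One number determines the domain of $f_X$ up to its boundary. Define $\tau(X)$ and $\Lambda(r)\subseteq\mathbb R\times[0,\infty)$ by
$$
\begin{aligned}
\tau(X)&\triangleq\inf\{\lambda>0\mid\mathbb E[v_\lambda(X^+)]<\infty\},&\Lambda(r)&\triangleq\{\lambda\ge r\}&&\text{if }b=\infty,\\
\tau(X)&\triangleq\operatorname{ess\,sup}X,&\Lambda(r)&\triangleq\{\mu+b\lambda\ge r\}&&\text{if }b<\infty.
\end{aligned}
$$
With interiors taken in $\mathbb R^2$, we have
$$
\operatorname{int}\Lambda(\tau(X))\subseteq\operatorname{dom}f_X\subseteq\Lambda(\tau(X)).\tag{7}
$$
For $b<\infty$, this follows from the domain of $v_\lambda$. For $b=\infty$, it follows from $v_{\lambda+\delta}(x+c)\le v_\lambda(x)+v_\delta(c)$, whose last term is finite for all $\delta>0$ and $c\in\mathbb R$.

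Consider the Wald-type condition
$$
\mathbf E\|m(\cdot,Y)^+\|<\infty.\tag{8}
$$
The functional $\tau$ is sublinear, and it lies between $-\mathbb E|X|$ and a constant multiple of $\|X^+\|$. Under (8), the process $\tau\big(\sum_{i<n\le j}m(\cdot,y_n)\big)$ is therefore stationary, ergodic, integrable and subadditive. Kingman's (1968) theorem gives
$$
\tau(M_N)\to\tau_\infty\triangleq\inf_n\mathbf E[\tau(M_n)]\in\mathbb R\quad\text{a.s.}\tag{9}
$$
Set $\Lambda_\infty\triangleq\Lambda(\tau_\infty)$. This set does not depend on $\varepsilon$.

**Lemma 5.** *Assume (8) and let $(\mu,\lambda)\in\operatorname{int}\Lambda_\infty$. For every schedule, $f_N(\mu,\lambda)\to f_\star(\mu,\lambda)<\infty$ a.s.*

**Proof.** Suppose $b<\infty$ and choose $r\in(\tau_\infty,\mu+b\lambda)$. By (9), eventually $M_N\le r$ holds $\Pi$-a.e., and hence $\Pi_N$-a.e. by independence. Lemma 2(3), applied with the exact prior, gives $M_\star\le r$. The function $F(\mu,\lambda,\cdot)$ is Lipschitz on $(-\infty,r]$, so Lemma 2(3) and the strong law prove the claim.

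Suppose $b=\infty$. Choose $n$ and $\lambda'$ with $\mathbf E[\tau(M_n)]<\lambda'<\lambda$. For $a>\tau(X)$, dominated convergence gives $\mathbb E[v((X-K)^+/a)]\to0$ as $K\to\infty$. Thus $\lim_K\|(X-K)^+\|\le\tau(X)$. By (8) and dominated convergence, there is a constant $K$ such that $G=(M_n-K)^+$ satisfies $\mathbf E\|G\|<\lambda'$. Since $M_N\le K+G_N$,
$$
M_N\le F(\mu,\lambda,M_N)\le\mu+\lambda\varepsilon+v_{\lambda-\lambda'}(K-\mu)+v_{\lambda'}(G_N).
$$
Both bounds are uniformly integrable by Lemma 2. The middle term converges in law to $F(\mu,\lambda,M_\star)$, so its mean converges to a finite limit equal to $f_\star(\mu,\lambda)$. ∎

**Theorem 6 (Exact Large Data Limit).** *Let $S_N\equiv\infty$ and consider any model.*

1. *If (8) fails, then $\limsup\mathcal R_N=\infty$ a.s.*
2. *If (8) holds, then a.s.*
$$
\mathcal R_N\to\mathcal R_\infty\triangleq\min_{\Lambda_\infty}f_\star,
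$$
*and the distance from $(\mu_N,\lambda_N)$ to the minimizers of this program tends to zero.*

*Consequently, CGVI is consistent if and only if (8) holds and*
$$
X^\star\cap\Lambda_\infty\ne\emptyset.\tag{10}
$$
*In that case, it is also consistent for every other schedule.*

**Proof.** Part 1 is proved in Appendix B. Assume (8). The convex function $f_\star$ is finite on $\operatorname{int}\Lambda_\infty$, so its infima over $\operatorname{int}\Lambda_\infty$ and $\Lambda_\infty$ agree. Apply Lemma 5 along a minimizing sequence of interior points. For every schedule, this gives
$$
\limsup\mathcal R_N\le\inf_{\Lambda_\infty}f_\star<\infty\quad\text{a.s.}\tag{11}
$$

Now let $S_N\equiv\infty$. By Lemma 3, every subsequence has a further subsequence on which the multipliers converge to some $(\mu,\lambda)$. By (7), $(\mu_N,\lambda_N)\in\Lambda(\tau(M_N))$, so (9) gives $(\mu,\lambda)\in\Lambda_\infty$. Along that subsequence,
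$$
\inf_{\Lambda_\infty}f_\star\le f_\star(\mu,\lambda)\le\liminf\mathcal R_N .
$$
Together with (11), this proves part 2. Clearly $\mathcal R_\infty=\mathcal R_\star$ exactly when (10) holds. The last claim follows from (11) and Lemma 3. ∎

The hypothesis of JKS implies (8) and (10). Indeed, if $\|M_N-M_\star\|\to0$ a.s., then (3) gives consistency. Section 3.3 shows that the converse is false.

When $b=\infty$, condition (10) defines a critical radius. An optimal $\lambda$ is a supergradient of the concave function $\varepsilon\mapsto\mathcal R_\star$, so it is nonincreasing in $\varepsilon$. Thus, if (10) holds at one radius, it holds at all smaller radii.

### 3.2 Existence and Asymptotics of Variational Densities

The same criterion governs the densities. The next result uses neither $(\Delta_2)$ nor reflexivity.

**Theorem 7 (Limit of the Variational Densities).** *Let $S_N\equiv\infty$ and let $\phi$ be strictly convex. Assume (8) and $\mathcal R_\star<\operatorname{ess\,sup}M_\star$. The following hold a.s., for every asymptotically optimal sequence $p_N$.*

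1. *If $X^\star\subset\operatorname{int}\Lambda_\infty$, then $M_\star$ has a variational density. For large $N$, so does $M_N$, namely $v'((M_N-\mu_N)/\lambda_N)$.*
2. *If $M_\star$ has a variational density $\bar p$, then $\mathbb E|p_N-\bar p|\to0$ if and only if (10) holds.*
3. *If $b=\infty$ and (10) fails, then $\lambda_N\to\tau_\infty>0$ and $p_N$ converges in $L^1$ to the unique maximizer $p_\infty$, over all densities, of*
$$
\mathbb E[pM_\star]-\tau_\infty\Phi(p).
$$
*This density does not depend on $\varepsilon$ and is not a variational density for $M_\star$.*

**Proof.** For part 1, we use the argument of Csiszár and Breuer (2015, Corollary 2). Strict convexity of $\phi$ makes $v$ continuously differentiable on $(-\infty,b)$. Suppose a multiplier of $X$ is interior to $\operatorname{dom}f_X$. Convexity permits differentiation under the integral there. For $p=v'((X-\mu)/\lambda)$, this gives
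$$
0=\partial_\mu f_X=1-\mathbb E[p],\qquad0=\partial_\lambda f_X=\varepsilon-\Phi(p).
$$
Since $\Gamma(\mu,\lambda,p,X)=0$, the product $pX$ is integrable, and $p$ is optimal by (5). This applies to $M_\star$ by Lemma 5. It applies to $M_N$ for large $N$ by (7), (9) and Theorem 6, since $X^\star$ is compact.

For part 2, sufficiency follows from Theorem 6 and Corollary 4. Conversely, if $p_N\to\bar p$ in $L^1$, an accumulation point of the multipliers lies in $X^\star$ by Lemma 3 and in $\Lambda_\infty$ by Theorem 6.

For part 3, failure of (10) forces $\tau_\infty>0$. Every minimizer of $f_\star$ on $\Lambda_\infty$ has $\lambda=\tau_\infty$, since an interior minimizer would be global. Hence $\lambda_N\to\tau_\infty$.

Pass to a subsequence with $\mu_N\to\mu$. Lemma 3(2) and continuity of $v'$ show that $p_N$ converges in $\Pi$-measure to
$$
p_\infty=v'((M_\star-\mu)/\tau_\infty).
$$
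Since $b=\infty$, the set $\mathfrak D_\varepsilon$ is uniformly integrable. The convergence therefore holds in $L^1$, and $p_\infty\in\mathfrak D_\varepsilon$ by Fatou's lemma. By (5), every density with $\Phi(p)<\infty$ satisfies
$$
\mathbb E[pM_\star]-\tau_\infty\Phi(p)=f_\star(\mu,\tau_\infty)-\tau_\infty\varepsilon-\mathbb E[\Gamma(\mu,\tau_\infty,p,M_\star)].
$$
The last expectation vanishes only at $p_\infty$. Thus $p_\infty$ is the unique maximizer, and it does not depend on the subsequence. By part 2, it is not a variational density for $M_\star$. ∎

### 3.3 Examples

We apply these results to the four divergences in JKS. Our examples use the familiar ability of a sinusoid to fit any finite sample (Vapnik, 1995). If $x_1,\ldots,x_N$ are independent and uniform on $(0,1)$, they are a.s. rationally independent. By Kronecker's theorem, the vectors $(\cos\omega x_n)_{n\le N}$, $\omega\in\mathbb R$, are then dense in $[-1,1]^N$.

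#### 3.3.1 Kullback–Leibler Divergence

Here $v(x)=e^x-1$. Let $\theta=(\alpha,\gamma,\omega)$ have independent coordinates under $\Pi$, with $\alpha,\omega$ standard normal and $\gamma$ standard exponential. Let $Y=(z,\zeta,x)$ have independent coordinates, where $z$ has mean one, $\zeta$ is a symmetric sign and $x$ is uniform. Set
$$
m(\theta,Y)=\alpha z+\gamma\zeta\cos\omega x,\qquad\text{so that }M_\star=\alpha.
$$
Then $\mathbf E\|m(\cdot,Y)\|<\infty$. The coefficient of $\gamma$ in $M_N$ has essential supremum one. Hence $\mathbb E[e^{M_N/\lambda}]$ is finite for $\lambda>1$ and infinite for $\lambda<1$, so $\tau_\infty=1$. The same calculation gives $\|M_N-M_\star\|\ge1$ for all $N$.

We have $\min_\mu f_\star=\lambda\varepsilon+1/(2\lambda)$, which is minimized at $\lambda=(2\varepsilon)^{-1/2}$. Thus CGVI is consistent exactly when $\varepsilon\le1/2$, although norm convergence fails. For larger radii, the value tends to $\varepsilon+1/2$ instead of $\sqrt{2\varepsilon}$. The marginal law of $\alpha$ tends to $\mathcal N(1,1)$ instead of $\mathcal N(\sqrt{2\varepsilon},1)$.

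#### 3.3.2 $\chi^2$ Divergence

Here the norm is equivalent to the $L^2$ norm, and $\tau_\infty=0$ under (8). Thus CGVI is consistent if and only if $\mathbf E\|m(\cdot,Y)^+\|_{L^2(\Pi)}<\infty$.

#### 3.3.3 Rényi Divergence

For order $1/2$, the balls are generated by $\phi(t)=(\sqrt t-1)^2$, with $b=1$ and $v(x)=x/(1-x)$ for $x<1$. Let $\Pi$ be standard normal on $\mathbb R$. Let $z=\cos x+\xi$, with $x$ uniform and $\xi$ an independent standard normal variable. Use the log-likelihood
$$
m(\theta,(x,z))=-\tfrac12(z-\cos\theta x)^2.
$$
Then $\tau_\infty=-\frac12\mathbf E[((|z|-1)^+)^2]>-\frac12=\operatorname{ess\,sup}M_\star$.

Fix $u=\mu+\lambda>-\frac12$. Minimizing $f_\star$ over $\lambda$ leaves
$$
u-\frac{(1-\varepsilon/2)^2}{\mathbb E[(u-M_\star)^{-1}]}.
$$
Condition (10) says that the derivative of this convex function at $\tau_\infty$ is nonpositive. Hence CGVI is consistent exactly when
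$$
\varepsilon\le2-2\,\frac{\mathbb E[(\tau_\infty-M_\star)^{-1}]}{\mathbb E[(\tau_\infty-M_\star)^{-2}]^{1/2}}.
$$

#### 3.3.4 Total-Variation Distance

For $\phi(t)=|t-1|$, put $u=\mu+\lambda$ and $t=\mu-\lambda$. Then $f_\star=\frac\varepsilon2(u-t)+\mathbb E[\max\{M_\star,t\}]$ for $u\ge\operatorname{ess\,sup}M_\star$. Under (8), it follows that
$$
\mathcal R_\infty-\mathcal R_\star=\tfrac\varepsilon2(\tau_\infty-\operatorname{ess\,sup}M_\star).
$$
In the preceding regression model, CGVI is inconsistent at every radius.

## 4. Computation, Sampling and the Joint Limit

In this section, we determine which schedules remove the inconsistency found above. We consider models in which
$$
W\triangleq\|m(\cdot,Y)\|
$$
is integrable. This is the moment condition of JKS, Remark 10, without separability. It holds in the examples of Sections 3.3.1 and 3.3.3.

Let $g(s)\triangleq\max\{x\ge0\mid v(x)\le s\}$ for $s\ge0$. This function is concave, nondecreasing, and positive on $(0,\infty)$. For $1\le S\le\infty$, define the *doubling index*
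$$
D(S)\triangleq\sup\{\log(t/s)\mid 1\le s\le t\le S,\ t<\infty,\ g(t)\le2g(s)\}.
$$
It is the length, on a logarithmic scale, of the longest interval in $[1,S]$ over which $g$ at most doubles. For $s\ge1$ and integers $j\ge1$,
$$
\min\{v(2^jg(s)),\,S\}\le s\,e^{j(D(S)+1)}.\tag{12}
$$
Indeed, there is nothing to prove if the right side is at least $S$. Otherwise, $g$ more than doubles at each of the $j$ multiplications of its argument by $e^{D(S)+1}$.

In particular, $D(\infty)<\infty$ exactly when $v$ is finite and satisfies $(\Delta_2)$, meaning that $v(2x)/v(x)$ is bounded for large $x$. One direction is (12) with $j=1$ and $s=\max\{1,v(x)\}$. For the other, apply $v$ to $g(t)\le2g(s)$.

Given a schedule, set
$$
\kappa\triangleq\limsup_{N\to\infty}D(S_N)/N.
$$

**Theorem 8 (Asymptotic Error: Upper Bound).** *Suppose $\mathbf E[W]<\infty$. For every $L\ge0$, a.s.,*
$$
\frac{\limsup|\mathcal R_N-\mathcal R_\star|}{1+\varepsilon}\le\limsup\|M_N-M_\star\|_N\le L\sqrt{8\kappa}+2\,\mathbf E[W\mathbf 1_{\{W>L\}}].\tag{13}
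$$

**Proof.** Write $\Delta_N=M_N-M_\star$. For $(\mu,\lambda)\in X^\star$, Proposition 1 and (3) give
$$
\mathcal R_N\le\mathbb E_N[F(\mu,\lambda,M_\star)]+(1+\varepsilon)\|\Delta_N\|_N.
$$
The first term tends to $\mathcal R_\star$ a.s. Together with Lemma 3, this proves the first inequality. We prove the second in four steps.

*Step 1: Reduction to $W\le1$.* Let $G=|m|\mathbf 1_{\{W>L\}}$. By (3) and Jensen's inequality for $(\lambda,x)\mapsto v_\lambda(x)$, we have $\|\mathbf E[G]\|\le\mathbf E\|G\|$. Apply Lemma 2(2) to $G$ and to $\mathbf E[G]$. It shows that $m\mathbf 1_{\{W>L\}}$ contributes at most $2\,\mathbf E[W\mathbf 1_{\{W>L\}}]$ to the upper limit.

This settles the case $L=0$. Otherwise, we may assume $\kappa<\infty$ and rescale the remaining part of $m$. It then suffices to show that, for $W\le1$ and $r>\sqrt{8\kappa}$,
$$
\mathbb E_N[v(|\Delta_N|/r)]\to0\quad\text{a.s.}\tag{14}
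$$

*Step 2: A pointwise bound.* Put $K=\max\{1,16/r\}$ and
$$
V=v(|m|),\qquad A(\theta)=1+\mathbf E[V(\theta,Y)],\qquad H_N(\theta)=A(\theta)+\frac1N\sum_{n\le N}V(\theta,y_n).
$$
Since $W\le1$, we have $\mathbf E\,\mathbb E[A+V]\le3$. Fix $\theta$ with $A(\theta)<\infty$ and suppress it from the notation. We truncate at $a=g(KA)$. If $|m|>a$, then $V>KA$, so $\mathbf P(|m(Y)|>a)\le1/K$.

For any probability measure $\nu$ on the data space and any event $E$ with $\nu(E)>0$,
$$
\int_E|m|\,d\nu\le\nu(E)\,g\Big(\frac{\int V\,d\nu}{\nu(E)}\Big)\le\Big(\nu(E)+\frac1K\Big)\,g\Big(K\int V\,d\nu\Big).\tag{15}
$$
The first inequality uses $|m|\le g(V)$ and Jensen's inequality. The second uses monotonicity of $g$ when $\nu(E)\ge1/K$, and monotonicity of $\pi\mapsto\pi g(c/\pi)$ otherwise.

Define
$$
\xi_n=\frac{m(y_n)}a\mathbf 1_{\{|m(y_n)|\le a\}},\qquad
Q_N=\Big|\frac1N\sum_{n\le N}\xi_n-\mathbf E[\xi_1]\Big|+\frac1N\sum_{n\le N}\mathbf 1_{\{|m(y_n)|>a\}}+\frac3K.
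$$
Apply (15) with $E=\{|m|>a\}$, both to the empirical law of the data and to the law of $Y$. Since $a\le g(KH_N)$, we obtain
$$
|\Delta_N|\le Q_N\,g(KH_N).\tag{16}
$$

*Step 3: Concentration of $Q_N$.* Changing one observation changes $Q_N$ by at most $2/N$. Indeed, $|\xi_n|\le1$, and if the indicator changes, one of the two values of $\xi_n$ is zero. Also $\mathbf E[Q_N]\le N^{-1/2}+4/K$. For large $N$, uniformly in $\theta$, we therefore have $\mathbf E[Q_N\mid y_1]\le r/2$.

Given $y_1$, the bounded differences inequality (McDiarmid, 1989) bounds the probability of an upward deviation of size $t$ by $e^{-Nt^2/2}$. Thus, for $j\ge1$,
$$
\mathbf P(Q_N>2^{j-1}r\mid y_1)\le e^{-4^jNr^2/32}\le e^{-jNr^2/8}.
$$
Because $Q_N$ is symmetric in the observations,
$$
\mathbf E\,\mathbb E\big[H_N\mathbf 1_{\{Q_N>2^{j-1}r\}}\big]
=\mathbf E\,\mathbb E\big[(A+V(\cdot,y_1))\mathbf 1_{\{Q_N>2^{j-1}r\}}\big]\le3e^{-jNr^2/8}.\tag{17}
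$$

*Step 4: Averaging over the prior samples.* Let
$$
Z_N=\mathbb E_N\big[\min\{v(|\Delta_N|/r),S_N\}\,\mathbf 1_{\{Q_N>r\}}\big].
$$
Split according to $2^{j-1}r<Q_N\le2^jr$, and use (16), (12) and (17). The prior samples are independent of the data, so for large $N$,
$$
\mathbf E[Z_N]\le3K\sum_{j\ge1}\exp\big(j\,(D(S_N)+1-Nr^2/8)\big).
$$
This decays exponentially in $N$ because $r^2/8>\kappa$. Hence $Z_N\to0$ a.s.

If $S_N$ is finite, a single sample with $Q_N>r$ and $v(|\Delta_N|/r)\ge S_N$ would force $Z_N\ge1$. The minimum in $Z_N$ can therefore be dropped for large $N$. So $\{Q_N>r\}$ makes a vanishing contribution to (14).

On $\{Q_N\le r\}$, (16) gives $v(|\Delta_N|/r)\le KH_N$, which is uniformly integrable by Lemma 2(1). Moreover, $v(|\Delta_N|/r)\to0$ in $\Pi_N$-measure, by Lemma 2(3) and continuity of $v$ at zero. This proves (14). ∎

For $W\le1$, the choices $L=0$ and $L=1$ bound the asymptotic error by $(1+\varepsilon)\min\{2,\sqrt{8\kappa}\}$. The next result shows that this order is attained for every divergence and every schedule.

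**Theorem 9 (Asymptotic Error: Lower Bound).** *There is a constant $c>0$, depending only on $\phi$ and $\varepsilon$, with the following property. For every schedule with $\kappa>0$, there are a model with $W\le1$, a variational density $\bar p$ for $M_\star$, and a deterministic sequence $N_k\to\infty$ such that a.s.*
$$
\liminf_k\mathcal R_{N_k}\ge\mathcal R_\star+c\min\{1,\sqrt\kappa\}.
$$
*Along this sequence, the multipliers eventually stay a positive distance from $X^\star$, and $\liminf_k\mathbb E_{N_k}|p_{N_k}-\bar p|>0$ for all asymptotically optimal densities.*

**Proof.** *Construction.* Put $\delta=\frac12\min\{1,\sqrt\kappa\}$, so that $2\delta^2<\kappa$. Choose $N_k\uparrow\infty$ and finite $1\le s_k<t_k\le S_{N_k}$ with
$$
g(t_k)\le2g(s_k),\qquad t_k\ge s_ke^{2\delta^2N_k},\qquad e^{\delta^2N_k}\ge4^{k+2}.
$$
The Cramér rate of a symmetric sign at $\delta$ is at most $\delta^2\log2$. We may therefore also require that an average of $N_k$ independent signs is at least $\delta$ with probability at least $e^{-\delta^2N_k}$.

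Since $\varepsilon<\phi(0)+b$, we can fix $\alpha\in(0,\frac12)$ with
$$
\alpha\phi(1/\alpha)+(1-\alpha)\phi(0)>\varepsilon.\tag{18}
$$
Let $\Theta$ consist of two points $0,1$ and disjoint finite blocks $\Theta_k$, $k\ge1$. The prior gives mass $\alpha$ to $0$, spreads mass $2^{-k-1}/s_k$ uniformly on $\Theta_k$, and gives the remainder to $1$. Let $Y=(Y^\theta)_{\theta\in\Theta}$ consist of independent symmetric signs. Set
$$
m(0,Y)=\eta,\qquad m(1,Y)=0,\qquad m(\theta,Y)=g(s_k)Y^\theta\quad(\theta\in\Theta_k),
$$
where $\eta=2c\delta$. Then $M_\star=\eta\mathbf 1_{\{0\}}$.

By homogeneity, $X^\star$ is $\eta$ times a compact set that depends only on $\phi$, $\varepsilon$ and $\alpha$. We can thus choose $c$, independently of the schedule, so that $\eta\le g(1)$, $\eta\le\delta/(9C)$ with $C$ from (4), and
$$
X^\star\subset U\triangleq\{|\mu|<\delta g(1)/2,\ 0\le\lambda<\delta/6\}.
$$
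Now $\mathbb E[v(|m|)]\le\alpha+\frac12\le1$, so $W\le1$. By Jensen's inequality, the population problem can be restricted to the compact set of feasible densities that are constant off $\{0\}$. Hence $\bar p$ exists, and (18) gives $\mathcal R_\star<\eta=\operatorname{ess\,sup}M_\star$.

*Parameters that fit the noise.* Let $B_k=\{\theta\in\Theta_k\mid M_{N_k}(\theta)\ge\delta g(s_k)\}$. Membership in $B_k$ is independent across $\theta\in\Theta_k$. By the weak law of large numbers, we can take $\Theta_k$ so large that, with probability at least $1-2^{-k}$,
$$
\Pi(B_k)\ge2^{-k-2}s_k^{-1}e^{-\delta^2N_k}\ge2^{k+2}/t_k.
$$
For such data and a finite schedule, $S_{N_k}\Pi_{N_k}(B_k)$ is binomial with mean at least $2^{k+2}$. By Chebyshev's inequality, it is below half its mean with probability at most $2^{-k}$. For either kind of schedule, the Borel–Cantelli lemma gives, a.s. for large $k$,
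$$
\Pi_{N_k}(B_k)\ge2^k/t_k.\tag{19}
$$

*The values.* From now on, $N=N_k$. Since $3g(s_k)>g(t_k)$, we have $v(3g(s_k))>t_k$. Thus (19) gives $\|M_N^+\|_N\ge\delta/3$. Both $\mathbb E_N[M_N]$ and $\mathbb E_N|M_N|$ tend to $\alpha\eta\in(0,\eta)$. In particular, $\mathcal R_N>0$ eventually, and (4) yields
$$
\liminf_k\mathcal R_N\ge\frac{\delta}{3C}-\eta\ge2\eta\ge\mathcal R_\star+\eta.
$$
This is the claimed bound.

*The multipliers and densities.* For $(\mu,\lambda)\in U$ and $\theta\in B_k$, we have $M_N(\theta)-\mu\ge\delta g(s_k)/2$. Hence
$$
v_\lambda(M_N(\theta)-\mu)\ge v_{\delta/6}(\delta g(s_k)/2)\ge\delta t_k/6.
$$
Using $F(\mu,\lambda,x)\ge x$ outside $B_k$, we obtain
$$
\inf_Uf_N\ge2^k\delta/6-g(1)-\mathbb E_N|M_N|\to\infty.
$$
But $\limsup\mathcal R_N<\infty$ by (13) with $L=0$. The multipliers therefore eventually lie outside $U$, which is a relatively open neighborhood of the compact set $X^\star$. The assertion about densities follows from Lemma 3(3). ∎

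Combining the two theorems gives the exact condition on the number of prior samples.

**Corollary 10 (Asymptotic Consistency: Joint Limit).** *For any schedule, the following are equivalent.*

1. *$D(S_N)=o(N)$.*
2. *CGVI is consistent for every model with $\mathbf E[W]<\infty$.*
3. *$\mathcal R_N\to\mathcal R_\star$ in probability for every model with $W\le1$.*

*When they hold, the multipliers and densities of every model with $\mathbf E[W]<\infty$ converge as in Corollary 4. For the exact prior, they hold if and only if $v$ is finite and satisfies $(\Delta_2)$.*

Since $D(S)\le\log S$, the condition $\log S_N=o(N)$ suffices for every divergence. The exact conditions follow by computing $g$.

| Divergence | $g(s)$ | $D(S)$ | Exact condition |
|---|---|---|---|
| Kullback–Leibler | $\log(1+s)$ | $\frac12\log S+O(1)$ | $\log S_N=o(N)$ |
| $\chi^2$ | $2\sqrt{1+s}-2$ | $O(1)$ | none |
| Rényi of order in $(0,1)$; total variation | bounded | $\log S+O(1)$ | $\log S_N=o(N)$ |
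| $v(x)=e^{(\log x)^\beta}$ for large $x$, $\beta>1$ | $e^{(\log s)^{1/\beta}}$ for large $s$ | $\asymp(\log S)^{1-1/\beta}$ | $\log S_N=o(N^{\beta/(\beta-1)})$ |

For instance, the examples of Sections 3.3.1, 3.3.3 and 3.3.4 become consistent at every radius when $S_N$ grows polynomially in $N$.

## 5. Conclusions

For $\phi$-divergences and independent data, the consistency of CGVI can be decided without a law of large numbers in norm. With the exact prior, it is equivalent to a one-sided moment condition together with one linear inequality for a population multiplier. With a sampled prior, a single condition on the sample size, $D(S_N)=o(N)$, is necessary and sufficient for consistency across all payoffs with integrable norm. The number of prior samples therefore acts as a regularization parameter. We leave open the corresponding questions for dependent data and for divergences that are not integral functionals.

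## Appendix A. Auxiliary Results for the Two-Dimensional Program

**Proof of Proposition 1.** Integrating $\Gamma\ge0$ gives $\mathcal R(X)\le\inf f_X$. For the converse, let
$$
J(a,e)=\sup\{\mathbb E[pX]\mid p>0\text{ simple},\ \mathbb E[p]=a,\ \Phi(p)\le e\}.
$$
This function is concave and nondecreasing in $e$. Constant functions $p$ show that $J>-\infty$ near $(1,\varepsilon)$. For $\lambda\ge0$,
$$
\sup_{a,e}\{J(a,e)-\mu(a-1)-\lambda(e-\varepsilon)\}
=\mu+\lambda\varepsilon+\sup_{p>0\text{ simple}}\mathbb E[p(X-\mu)-\lambda\phi(p)]=f_X(\mu,\lambda).
$$
For the last equality, enumerate the positive rationals starting with $1$, choose the best of the first $k$ at each $\theta$, and use monotone convergence.

If $J(1,\varepsilon)=\infty$, all the values in question are infinite. Otherwise, $J$ is a concave function that is finite at an interior point of its domain, so it has a supergradient $(\mu,\lambda)$ there. Monotonicity gives $\lambda\ge0$, and
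$$
f_X(\mu,\lambda)=J(1,\varepsilon)\le\mathcal R(X).
$$
This proves duality, attainment, and the sufficiency of simple densities.

Let $r=|\mathcal R(X)|+\mathbb E|X|$. Every multiplier satisfies
$$
\mathcal R(X)\ge(1-t)\mu+\lambda(\varepsilon-\phi(t))+t\,\mathbb E[X]\qquad\forall\,t>0.
$$
Taking $t=1,\frac12,\frac32$ bounds $\lambda$ and $|\mu|$ by a constant multiple of $r$. Since $v_\lambda(x^+)\le v_\lambda(x)+x^-$, the number $I=\mathbb E[v_\lambda((X-\mu)^+)]$ obeys the same kind of bound. For $a>\max\{\lambda,I\}$, we have $\mathbb E[v((X-\mu)^+/a)]\le I/a\le1$. Thus
$$
\|X^+\|\le\max\{\lambda,I\}+|\mu|\,\|1\|,
$$
which proves (4). Finally, $f_X$ is lower semicontinuous by Fatou's lemma, so its bounded set of minimizers is compact. ∎

## Appendix B. Necessity of the Moment Condition

**Proof of Theorem 6(1).** We may assume that $\mathcal B$ is countably generated. Indeed, $m$ is measurable with respect to such a sub-$\sigma$-algebra in its first variable, and $\mathcal R(X)$ depends only on the law of $X$ by Proposition 1. For each integer $K$, choose a countable $L^1$-dense subset of $\{p\in\mathfrak D_\varepsilon\mid p\le K\}$, and let $\mathcal P$ be their union. Put $h_p(y)=\mathbb E[p\,m(\cdot,y)]$. Proposition 1 and (3) give
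$$
\mathcal R_N=\sup_{p\in\mathcal P}\frac1N\sum_{i\le N}h_p(y_i),\qquad|\mathbf E[h_p(Y)]|\le c_0\triangleq(1+\varepsilon)\|M_\star\|.
$$
By the Hewitt–Savage law, $\limsup\mathcal R_N$ is a.s. constant. Suppose this constant is finite. We show that (8) holds.

*A uniform bound on negative parts.* There are $n\ge1$, $c>c_0$ and $\beta>0$ with $\mathbf P(\mathcal R_N\le c\text{ for all }N\ge n)\ge\beta$. Fix $p\in\mathcal P$. Let $Z_j$ be $c$ minus the average of $h_p$ over the $j$th block of $n$ observations. The random walk $T_j=Z_1+\cdots+Z_j$, with $T_0=0$, stays nonnegative with probability at least $\beta$.

Reversing the increments, as in the duality lemma for random walks (Feller, 1971, Chapter XII), gives $\mathbf P(T_j=\max_{i\le j}T_i)\ge\beta$. On that event, the next step raises the running maximum by $Z_{j+1}^+$. Hence
$$
\beta\,\mathbf E[Z_1^+]\le J^{-1}\mathbf E\big[\max_{j\le J}T_j\big]\longrightarrow\mathbf E[Z_1]\le2c.
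$$
The limit follows from the strong law and domination by the uniformly integrable averages of $|Z_j|$. Since $\mathbf E[Z_1\mid y_1]\ge-h_p(y_1)/n$, Jensen's inequality gives
$$
\mathbf E[h_p(Y)^-]\le c_1\triangleq2cn/\beta\qquad\forall\,p\in\mathcal P.\tag{20}
$$

*One large observation.* Suppose (8) fails. By (4) and $\mathcal R(X)\ge\mathbb E[X]$, we have $\mathbf E[\mathcal R(m(\cdot,Y))^+]=\infty$. For each $K>0$, the independent events $A_N=\{\mathcal R(m(\cdot,y_N))>KN\}$ therefore occur infinitely often a.s.

On $A_N$, choose the first $p\in\mathcal P$ with $h_p(y_N)>KN$. Given $(y_i)_{i\ge N}$, Markov's inequality and (20) show that $\sum_{i<N}h_p(y_i)^-\le2c_1N$ with probability at least $1/2$. When this happens, $\mathcal R_N>K-2c_1$.

Now split according to the last $N\in[N_0,N_1]$ for which $A_N$ occurs. The event that this index equals $N$ depends only on $(y_i)_{i\ge N}$. Letting $N_1\to\infty$, we obtain
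$$
\mathbf P(\mathcal R_N>K-2c_1\text{ for some }N\ge N_0)\ge\tfrac12\qquad\forall\,N_0.
$$
Thus the constant $\limsup\mathcal R_N$ is at least $K-2c_1$ for every $K$, a contradiction. ∎
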